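\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\kl}{\mathrm{kl}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\title{Ahead Forever:\\What It Costs to Certify an Evaluator's Decision Regret}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An evaluator, such as a simulator or a language-model judge, picks one of $K$ policies on each of $T$
tasks. We ask how many real trials it takes to certify, with error probability $\alpha$ and no model of
the evaluator, that these picks lose at most $\eps$ on average. First, we determine this number up to
a constant factor, table by table, whenever the regret is at most $\eps/2$ and the best success rates
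stay away from $0$ and $1$. It is an explicit function of the real gaps between policies. With many
tasks it scales with inverse gaps rather than inverse squared gaps, and it stops growing with $T$.
Second, when the success rates have a continuous density and the evaluator errs on near-ties, the
number is $(1+o(1))\,\Gamma\log(1/\alpha)\log(1/\eps)/(\eps-R)$, where $R$ is the regret and $\Gamma$
is an explicit constant. The audit that attains it knows neither $R$ nor $\Gamma$ and reads only the
picks. It rests on an identity: the regret against a rival equals the probability that the rival,
run side by side with the pick, stays ahead forever. Third, the usual design, a table with equally many
trials in every cell, cannot approach this cost. In the same model it needs at least order
$\eps^{-7/4}$ trials whatever is computed from it, and $\eps^{-2+o(1)}$ for statistics such as the
mean maximum rank violation, even when the evaluator is perfect.
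\end{abstract}

\section{Introduction}

In 1887, Joseph Bertrand asked for the chance that the winner of an election leads throughout the count.
The answer is the winning margin, as a share of the votes \citep{bertrand1887}. Read backwards, this
turns a small difference between two rates into the probability of a rare event. Measuring a difference
to within $\eps$ takes about $\eps^{-2}$ observations. Showing that an event has probability below
$\eps$ takes about $\eps^{-1}$ attempts.

The validation of evaluators needs such a conversion. A laboratory that chooses robot policies
with a simulator wants to know that its choices lose little real success rate. The usual evidence is a
table: every policy is run equally often on every task, and the results are compared with the
simulator's scores by a correlation or by the mean maximum rank violation (MMRV) of \citet{simpler}.
\citet{viola2026} computed the regret that each of these numbers allows when the real rates are known
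exactly. That paper also found that trial noise is the binding constraint in published robot
validations. For one evaluator with no observed regret, its confidence box would need about a thousand
trials in each of thirty cells to certify five points.

This leaves open the question a laboratory faces before it runs anything. What is the least real
evidence on which an evaluator can be trusted, and how should it be collected? We optimise over every
statistic and every adaptive way of spending trials, and find three things.

\begin{itemize}[leftmargin=*,itemsep=2pt]
\item \textbf{Each outcome table has a price.} Certifying a regret of $\eps$ takes order
$H\log(1/\alpha)$ trials, where $H$ is an explicit function of the real gaps
(Theorem~\ref{thm:price}). The lower bound binds even an audit designed for the true table. The upper
bound uses only the evaluator's picks. Always $H\le(K-1)/\eps^2$, so validating the evaluator for any
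number of decisions costs, in order, no more than one hard decision made without it.
\item \textbf{For smoothly distributed rates, duels attain the price exactly.} Run the pick against
each rival until the rival is not ahead. An audit built on this rule uses order
$\eps^{-1}\log(1/\eps)$ trials, and no sound audit has a smaller leading constant
(Theorem~\ref{thm:sharp}).
\item \textbf{A fixed table costs polynomially more.} On the same instances, no statistic of a table
with equal trial counts comes close, and publishing both tables does not help. For statistics of the
within-task order, the cost is essentially squared (Theorem~\ref{thm:tables}).
\end{itemize}

\section{Setting}\label{sec:setting}

\paragraph{Tasks and regret.} A \emph{task} is a pair $(p,y)$ of true success rates $p\in[0,1]^K$ and
evaluator scores $y\in\mathbb R^K$, with $K\ge2$. The \emph{pick} $a$ is the top-scored policy, with
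ties resolved by a fixed rule. The other policies are its \emph{rivals}. With sorted rates
$p_{(1)}\ge\dots\ge p_{(K)}$, the \emph{gaps} are $\Delta_i=p_{(1)}-p_{(i)}$ and the \emph{loss} is
$\ell=p_{(1)}-p_a$.

An \emph{instance} is either a table of $T<\infty$ tasks or, for $T=\infty$, a law from which an endless
sequence of tasks is drawn independently. We write $\E$ for the average over a task, drawn uniformly
from the table or from the law. The \emph{regret} is $R=\E\ell$. This is the routing regret of
\citet{viola2026}. The case $T=1$ is the choice of one policy to deploy. For $T=\infty$, each draw may
bring a new environment, new candidates and a new run of the evaluator.

\paragraph{Audits.} An \emph{audit} sees all the scores and none of the rates. It runs \emph{trials} one
at a time, choosing each task and policy in the light of earlier results, possibly at random. A trial
of policy $j$ succeeds with probability $p_j$, independently of all other trials. The audit may stop and
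\emph{certify}. Fix $\eps\in(0,1)$ and $\alpha\in(0,\frac14]$. An audit is \emph{sound} if it certifies
with probability at most $\alpha$ on every instance, with the given $K$ and $T$, that has $R>\eps$.

The \emph{price} $N^\star$ of an instance is the least $N$ such that some sound audit certifies it
within $N$ trials with probability at least $1-\alpha$. This audit may be designed for the instance, but
it must remain sound on all the others.

\paragraph{From a duel to a certificate.} In a \emph{duel}, the pick and a rival $j$ are run in pairs
of trials on one task. Let $S_n$ be the rival's successes minus the pick's after $n$ pairs. The duel ends
at the first $n\ge1$ with $S_n\le0$. Let $\tau$ count the $n\ge1$ with $S_1,\dots,S_n>0$, so that the duel
lasts $\tau+1$ pairs. We write $\E[X;A]$ for $\E[X\mathbf 1_A]$.

\begin{proposition}[regret as a probability]\label{prop:duel}
Fix a task and let $d=p_j-p_a$. Then
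\begin{enumerate}[label=(\roman*),itemsep=1pt]
\item $\Pr[\tau=\infty]=d_+$;
\item $\E[\tau;\tau<\infty]=\min\{p_a,p_j\}\,(1-\max\{p_a,p_j\})/|d|$ if $d\ne0$;
\item $\Pr[n\le\tau<\infty]\le\int_{|d|}^\infty e^{-nx^2}dx\le n^{-1/2}$ for $n\ge1$.
\end{enumerate}
\end{proposition}

These are classical facts about random walks. Part (i) says that a duel measures the regret against a
rival with no bias. Part (ii) says that a worse rival is dismissed after $O(1/|d|)$ trials on average,
where deciding which of the two is better can take order $1/d^2$.

A \emph{duel round} draws a task (with replacement if $T<\infty$) and plays one duel against each rival.
The duels share the pick's first trial, and if that trial succeeds no rival need be run. The round
\emph{closes} when all its duels have ended, and is \emph{open} until then.

\begin{corollary}[the duel audit]\label{cor:duel}
Fix $m$ and run $m$ duel rounds, interleaved in any way. With probability at least $1-\alpha$, at all
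times, $R$ is at most the one-sided Clopper--Pearson upper limit for the share of rounds still open. In
particular, it is sound to run $m=\lceil\log\alpha/\log(1-\eps)\rceil$ rounds and certify when all have
closed.
\end{corollary}

We call the last rule the \emph{duel audit}. Proofs are deferred to the appendices.

\section{What a certificate costs}\label{sec:price}

An audit need not settle every task. It can leave an \emph{allowance} $\eta=\eta(p)\ge0$ of loss
unexamined on each task, provided the allowances average at most $\eps$. The price is the cost of the
cheapest such division of the tolerance. Put $u=\min\{1,\eps T\}$ and
\begin{equation}\label{eq:H}
F(\eta)=\sum_{i=2}^K\frac{u}{(\Delta_i+\eta)(\Delta_i+u)},\qquad
H=\frac1\eps\,\inf\bigl\{\E F(\eta):\ \E\eta\le\eps\bigr\},
\end{equation}
with $1/0=\infty$. The scores do not enter $H$.

\begin{theorem}[the price of an instance]\label{thm:price}
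There are universal constants $c,C>0$ such that, for every $K\ge2$, $1\le T\le\infty$, $\eps$ and
$\alpha$:
\begin{enumerate}[label=(\roman*),itemsep=1pt]
\item if $p_{(1)}\in[\kappa,1-\kappa]$ on every task and $\eps<\kappa/2$, then
$N^\star\ge c\kappa^3H\log(1/\alpha)$, whatever the scores;
\item if $R\le\eps/2$, then $N^\star\le CH\log(1/\alpha)$;
\item one sound audit, which reads only the picks, certifies every instance with $R\le\eps/2$ within
$CLH\log(1/\alpha)$ trials with probability at least $1-\alpha$. Here $L=\log(e+\log(1/u))$, so $L=1$
when $T\ge1/\eps$.
\end{enumerate}
\end{theorem}

No logarithm of $K$, $T$ or $1/\eps$ separates (i) from (ii). The audit of part (iii) draws a task and
a random margin $x\in(0,u]$. It then runs each rival until there is evidence that the rival does not beat
the pick by $x$. All rivals face the same margin, which keeps their chances of holding up the audit from
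adding up (App.~\ref{app:upper}).

\paragraph{The price stops growing with the number of tasks.} For $T=1$,
$H=\sum_{i\ge2}(\Delta_i+\eps)^{-2}$, the familiar cost of finding a near-best policy with no evaluator.
For every $T$, the choice $\eta\equiv\eps$ gives
\[
H\;\le\;\frac1\eps\,\E\sum_{i=2}^K\frac1{\Delta_i+\eps}\;\le\;\frac{K-1}{\eps^2}.
\]
If all the gaps $\Delta_2,\dots,\Delta_K$ equal $g\ge\eps$, then $H$ is of order
$K\min\{T/g^2,\,1/(g\eps)\}$. Up to $T=g/\eps$ tasks, validating the evaluator is about as costly as
deciding each task by real trials. Further tasks change the price by at most a constant factor.

\paragraph{Scores add little to picks.} Part (i) covers the evaluator with $y=p$, whose scores reveal the
whole table. Part (iii) discards everything but the picks. So accurate scores, however they are used,
save at most a factor $O(L/\kappa^3)$.

\paragraph{The exact constant.} Let $T=\infty$ and $v=p_{(1)}(1-p_{(1)})$. If $p$ has a continuous density
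on $[0,1]^K$, the limit
\begin{equation}\label{eq:Gamma}
\Gamma=\lim_{g\to0}\frac1g\,\E[v;\Delta_2\le g]
\end{equation}
exists. It is the integral of $v$ times the density over the surfaces where the two best policies tie.
Call the law of $p$ \emph{smooth} if it has such a density and $\Gamma>0$. For independent uniform rates,
$\Gamma=K(K-1)\int_0^1x^{K-1}(1-x)\,dx=(K-1)/(K+1)$.

Now let $\eps\to0$, with an evaluator that may change with $\eps$. Its errors are \emph{local} if
\[
\E\bigl[\ell;\ \ell>\sqrt\eps\log(1/\eps)\bigr]=o(\eps).
\]
This holds whenever $R=o(\eps)$. It also holds whenever $R\le\eps$ in the Gaussian model $y=p+\sigma Z$
of \citet{viola2026} (App.~\ref{app:smooth}).

\begin{theorem}[the price on smooth instances]\label{thm:sharp}
Fix $K$, $\alpha$, a smooth law of $p$ and $\rho<1$. Let $\eps\to0$ with $R\le\rho\eps$, and put
\[
N_\eps=\Gamma\,\frac{\log(1/\alpha)\,\log(1/\eps)}{\eps-R}.
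\]
\begin{enumerate}[label=(\roman*),itemsep=1pt]
\item If sound audits certify within $N$ trials with probability tending to one, then
$N\ge(1-o(1))N_\eps$.
\item One sound audit, which depends only on $\eps$, $\alpha$ and the picks, certifies within
$(1+o(1))N_\eps$ trials with probability tending to one whenever the errors are local.
\item If $R=o(\eps)$, the duel audit does the same.
\end{enumerate}
\end{theorem}

The constants agree because both sides compute one quantity. Behind a small gap $g$, a duel costs
about $2v/g$ trials. Exchanging the two rates adds a loss of $g$, and each trial carries about $g^2/(2v)$
nats of evidence about the exchange. The ratio of loss to evidence is again $2v/g$. Averaging it over the
gaps above $\sqrt\eps$ gives $\Gamma\log(1/\eps)$. The audit of part (ii) splits a duel into several
copies once the rival is far ahead, so that one small mistake does not count as a whole open round.

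\section{What a fixed table costs}\label{sec:tables}

A \emph{fixed-table audit} draws $m$ tasks and runs every policy $n$ times on each, with $m$ and $n$ set
in advance. It then decides by an arbitrary function of the scores and the results. This covers every
correlation, every confidence box, and anything a reader can compute from the two published tables. The
audit is \emph{ordinal} if it uses the scores only through their order within each task, as the MMRV,
pairwise accuracy and the observed regret do.

\begin{theorem}[equal trials in every cell]\label{thm:tables}
Fix a smooth law of $p$ and let the evaluator be perfect, $y=p$. Suppose a sound fixed-table audit
certifies it with probability at least $\frac12$. Then, as $\eps\to0$,
\emph{(i)} $mn\ge c\,\eps^{-7/4}$, with $c>0$ depending only on the law; and
\emph{(ii)} $mn\ge\eps^{-2+o(1)}$ if the audit is ordinal. The exponent in (ii) is attained.
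\end{theorem}

A table must be wide, to exclude rare gross errors, and deep, to exclude small errors on near-ties. It
then pays for that depth on every task. A duel goes deep only when the rival stays ahead.
Table~\ref{tab:rates} compares the results.

\begin{table}[h]
\centering\small
\caption{Real trials needed to certify a perfect evaluator on a smooth instance, as $\eps\to0$.}
\label{tab:rates}
\begin{tabular}{@{}lll@{}}
\toprule
design & use of the scores & trials\\
\midrule
fixed table & within-task order (MMRV, pairwise accuracy) & $\eps^{-2+o(1)}$ at best\\
fixed table & any (correlation, both tables) & $\Omega(\eps^{-7/4})$\\
any & any & at least $(\Gamma-o(1))\log(1/\alpha)\,\eps^{-1}\log(1/\eps)$\\
duel audit & picks only & $(\Gamma+o(1))\log(1/\alpha)\,\eps^{-1}\log(1/\eps)$\\
\bottomrule
\end{tabular}
\end{table}

\section{What to run, and what to publish}\label{sec:card}

Corollary~\ref{cor:duel} involves no approximation and no hidden constant, so it can be used as it stands.

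\begin{center}
\fbox{\begin{minipage}{0.94\linewidth}\small
\textbf{Duel protocol.}
\begin{enumerate}[leftmargin=*,itemsep=1pt,topsep=2pt]
\item Fix the evaluator and the number $m$ of rounds. Draw $m$ tasks, with replacement from a fixed
benchmark.
\item In each round, run the pick once. If it succeeds, close the round. Otherwise run each rival once.
\item Run each rival that succeeded against the pick, in pairs, until the pick draws level. Close the
round when no rival is ahead.
\item Stop at any time. Publish $m$, the number of open rounds and its binomial upper limit, which bounds
the regret.
\end{enumerate}
\end{minipage}}
\end{center}

At $95\%$ confidence, five points are certified by $59$ rounds with none open, or by $93$ with at most
one. If the pick is strictly best, Proposition~\ref{prop:duel}(ii) gives a round the expected cost
\[
1+(1-p_a)\sum_{j\ne a}\frac{p_a+p_j}{p_a-p_j}.
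\]
Suppose that on every task six policies have the rates $.8,.6,.5,.4,.3,.2$ in some order, and the
evaluator picks the best. A round then costs $4.64$ trials on average, and the whole certificate about
$274$, for any number of tasks.

\section{Related work and limitations}\label{sec:related}

\paragraph{Evaluators and single decisions.} \citet{viola2026} bounds regret from published statistics,
and gives sufficient numbers of trials and of tasks. \citet{li2026selection} audit robot evaluators by
their selection regret, with bootstrap intervals. We determine the least number of trials over all designs. For
one decision, $T=1$, inverse squared gaps are classical \citep{mannor2004,kaufmann2016}, and we claim
nothing new there. \citet{garivier2016} find the exact constant for the best arm as $\alpha\to0$, and
\citet{khosravi2026} do so for a near-best robot policy. In that limit there is time to learn every rate.
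Theorem~\ref{thm:price} is uniform in $T$ and $\alpha$. In Theorem~\ref{thm:sharp}, $\alpha$ is fixed and a
typical task receives a bounded number of trials.

\paragraph{Populations of coins.} The closest mathematical work is that of \citet{lee2021}. Among coins
whose biases are at least a given $g$ away from $\frac12$, they estimate the share $\phi$ of positive coins to
within $\delta$ with $\Theta(\phi\,\delta^{-2}g^{-2}\log(1/\alpha))$ flips. Taking $\phi$ and $\delta$ of order
$\eps/g$ gives the rate $1/(g\eps)$ of our equal-gap example. Their triangular walk also abandons
unpromising coins early, as a duel does. We assume no separation, allow any number of policies and tasks, and
match the bounds on each instance. Their separation between adaptive and fixed designs is logarithmic,
and ours is polynomial. Nested simulation \citep{giles2019} and infinite-armed bandits \citep{wang2022}
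study the estimation of related functionals to a given additive error.

\paragraph{Borrowed tools.} Spreading effort over scales is Levin's work-investment strategy
\citep{goldreich2017}, and sequential tests against a random threshold appear in \citet{hopkins2024}. We
use tests of power one \citep{robbins1970}, splitting \citep{kahn1951}, and the product test of election
audits \citep{stark2009}. The lower bounds use the change of measure of \citet{kaufmann2016} and moment
matching \citep{lepski1999}.

\paragraph{Limitations.}
\begin{itemize}[leftmargin=*,itemsep=1pt]
\item \emph{Range.} Theorem~\ref{thm:price}(i) needs best rates away from $0$ and $1$; near those ends the
price can be lower than $H$ suggests. For $R>\eps/2$ we determine the price only in the setting of
Theorem~\ref{thm:sharp}. We do not show that the exponent $7/4$ is attained.
\item \emph{Constants.} Those of Theorem~\ref{thm:price} are large. Theorem~\ref{thm:sharp} is a limit at
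fixed $K$ whose leading term gains only a logarithm on the rest, so it should not be used to budget at five
points.
\item \emph{Trials.} Tasks must be repeatable and trials independent. We do not model simulated and real
trials paired on initial conditions. Duels need binary outcomes, while
Theorem~\ref{thm:price}(ii) and (iii) hold for outcomes in $[0,1]$.
\item \emph{Scope.} A certificate bounds the average loss over the sampled population of tasks. It does not
bound the loss on each task, or after a shift in that population.
\end{itemize}

\paragraph{Conclusion.} The real evidence needed to trust a good evaluator is set by the real gaps between
policies, and it stays bounded however many decisions the evaluator makes. On smooth instances, a better
statistic of the usual table cannot reach this cost. Running each rival only while it is ahead does.

\begin{thebibliography}{99}\small
\bibitem[Bertrand(1887)]{bertrand1887} J.~Bertrand. Solution d'un probl\`eme.
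\emph{C. R. Acad. Sci. Paris}, 105:369, 1887.
\bibitem[Garivier and Kaufmann(2016)]{garivier2016} A.~Garivier and E.~Kaufmann. Optimal best arm
identification with fixed confidence. \emph{COLT}, 2016.
\bibitem[Giles and Goda(2019)]{giles2019} M.~B. Giles and T.~Goda. Decision-making under uncertainty:
using MLMC for efficient estimation of EVPPI. \emph{Statistics and Computing}, 29, 2019.
\bibitem[Goldreich(2017)]{goldreich2017} O.~Goldreich. \emph{Introduction to Property Testing}.
Cambridge University Press, 2017.
\bibitem[Hoeffding(1963)]{hoeffding1963} W.~Hoeffding. Probability inequalities for sums of bounded random
variables. \emph{J. Amer. Statist. Assoc.}, 58, 1963.
\bibitem[Hopkins et~al.(2024)]{hopkins2024} M.~Hopkins, R.~Impagliazzo, D.~Kane, S.~Liu and C.~Ye.
Replicability in high dimensional statistics. arXiv:2406.02628, 2024.
\bibitem[Kahn and Harris(1951)]{kahn1951} H.~Kahn and T.~E. Harris. Estimation of particle transmission by
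random sampling. \emph{NBS Applied Mathematics Series}, 12, 1951.
\bibitem[Kaufmann et~al.(2016)]{kaufmann2016} E.~Kaufmann, O.~Capp\'e and A.~Garivier. On the complexity of
best-arm identification in multi-armed bandit models. \emph{JMLR}, 17, 2016.
\bibitem[Khosravi et~al.(2026)]{khosravi2026} H.~Khosravi, V.~Kuosmanen, F.~Widmaier and X.~Huo. Ranking is
not deciding: anytime regret guarantees for robot policy deployment. arXiv:2612.13815, 2026.
\bibitem[Lee and Valiant(2021)]{lee2021} J.~C.~H. Lee and P.~Valiant. Uncertainty about uncertainty: optimal
adaptive algorithms for estimating mixtures of unknown coins. \emph{SODA}, 2021. arXiv:1904.09228.
\bibitem[Lepski et~al.(1999)]{lepski1999} O.~Lepski, A.~Nemirovski and V.~Spokoiny. On estimation of the
$L_r$ norm of a regression function. \emph{Probab. Theory Related Fields}, 113, 1999.
\bibitem[Li and Velipasalar(2026)]{li2026selection} D.~Li and S.~Velipasalar. Selection regret: validating
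automatic evaluators for robot policies. arXiv:2612.47170, 2026.
\bibitem[Li et~al.(2024)]{simpler} X.~Li et al. Evaluating real-world robot manipulation policies in
simulation. \emph{CoRL}, 2024.
\bibitem[Mannor and Tsitsiklis(2004)]{mannor2004} S.~Mannor and J.~N. Tsitsiklis. The sample complexity of
exploration in the multi-armed bandit problem. \emph{JMLR}, 5, 2004.
\bibitem[Robbins(1970)]{robbins1970} H.~Robbins. Statistical methods related to the law of the iterated
logarithm. \emph{Ann. Math. Statist.}, 41, 1970.
\bibitem[Stark(2009)]{stark2009} P.~B. Stark. Risk-limiting postelection audits: conservative $P$-values from
common probability inequalities. \emph{IEEE Trans. Inf. Forensics Security}, 4, 2009.
\bibitem[Tak\'acs(1967)]{takacs1967} L.~Tak\'acs. \emph{Combinatorial Methods in the Theory of Stochastic
Processes}. Wiley, 1967.
\bibitem[Viola(2026)]{viola2026} M.~Viola. Ninety-six percent correct: what an evaluator's agreement with
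reality guarantees about decision regret. arXiv:2611.41627, 2026.
\bibitem[Wang et~al.(2022)]{wang2022} Y.~Wang, T.~Baharav, Y.~Han, J.~Jiao and D.~Tse. Beyond the best:
estimating distribution functionals in infinite-armed bandits. arXiv:2211.01743, 2022.
\end{thebibliography}

\appendix

\section{Duels and changes of measure}\label{app:tools}

This appendix proves the facts of Sec.~\ref{sec:setting} and the lemma behind both adaptive lower bounds.
The lead $S_n$ is a sum of $2n$ independent terms of range one. Hoeffding's inequality, in its maximal form
\citep{hoeffding1963}, therefore gives
\begin{equation}\label{eq:hoeff}
\Pr\Bigl[\max_{k\le n}(S_k-kd)\ge t\Bigr]\le e^{-t^2/n},\qquad t>0,
\end{equation}
and the same bound for $kd-S_k$.

\begin{proof}[Proof of Proposition~\ref{prop:duel}]
The ballot theorem \citep{takacs1967} states that a walk with independent, identically distributed integer
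steps of at most $1$ has $\Pr[S_1,\dots,S_n>0\mid S_n]=(S_n)_+/n$. Hence
\begin{equation}\label{eq:ballot}
\Pr[\tau\ge n]=\E(S_n/n)_+ .
\end{equation}

\emph{Part (i)} follows as $n\to\infty$, by the law of large numbers.

\emph{Part (ii).} Let $d<0$. The first step is $+1$ with probability $p_j(1-p_a)$; otherwise $\tau=0$.
From $1$, the walk needs $1/|d|$ steps on average to reach $0$, by Wald's identity. Now let $d>0$. A path
with $1\le\tau<\infty$ has equally many steps up and down, so its probability does not change when $p_a$
and $p_j$ are exchanged. This reduces the second case to the first.

\emph{Part (iii).} By \eqref{eq:ballot} and (i), the probability is $\E(S_n/n)_+$ if $d\le0$, and
$\E(-S_n/n)_+$ if $d>0$. Integrating the tail bound \eqref{eq:hoeff} gives at most
$\int_0^\infty e^{-n(x+|d|)^2}dx$ in both cases.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:duel}]
Draw all the trials of each round in advance. Given its task, a round never closes with probability at least
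$\ell$, by Proposition~\ref{prop:duel}(i) for the best rival. So the number of rounds that never close is
binomial, with parameter at least $R$. Its upper confidence limit is at least $R$ with probability at least
$1-\alpha$. The number of open rounds is never smaller, and the limit increases with the count. All rounds
close with probability at most $(1-R)^m$, which gives the last claim.
\end{proof}

Let $\kl$ be the Bernoulli relative entropy. A \emph{perturbation} keeps the scores and replaces the rates
$p$ of each task, independently across tasks, by random rates $p'$ whose law depends on $(p,y)$. Let
$P_{\mathrm{bad}}$ be the probability that the perturbed instance has regret above $\eps$. For $T=\infty$ the
perturbed instance is the law of $(p',y)$, so $P_{\mathrm{bad}}$ is $0$ or $1$.

\begin{lemma}[hiding regret]\label{lem:hide}
Suppose that $\E[\kl(p_j,p'_j)\mid p,y]\le\iota$ for every task and every policy $j$. If a sound audit
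certifies the original instance within $N$ trials with probability at least $1-\beta>\alpha$, then
$N\iota\ge P_{\mathrm{bad}}\,\kl(1-\beta,\alpha)$.
\end{lemma}

\begin{proof}
Halt the audit after $N$ trials; it stays sound. Condition on the scores and on the original and perturbed
rates of all tasks. By the chain rule, the relative entropy from the original run to the perturbed run is
\[
D=\sum_{t,j}n_{tj}\,\kl(p_{tj},p'_{tj}),
\]
where $n_{tj}$ is the expected number of trials of policy $j$ on task $t$ in the original run. These numbers
do not depend on $p'$ and sum to at most $N$. So $\E D\le N\iota$.

If $T<\infty$, soundness and data processing give $D\ge\kl(1-\beta,\alpha)$ for each perturbed table with regret
above $\eps$. If $T=\infty$, joint convexity shows that $\E D$ is at least the relative entropy between the
two unconditional runs. When $P_{\mathrm{bad}}=1$, that is at least $\kl(1-\beta,\alpha)$ for the same reason.
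\end{proof}

\section{Proof of Theorem~\ref{thm:price}: the price of an instance}

We have $u\ge\eps$. Jensen's inequality and $\Delta_i\le1$ give $H\ge(K-1)u/(4\eps)\ge\frac14$, and $H$ is
finite by Sec.~\ref{sec:price}.

\subsection{The lower bound}

The idea is to raise rivals at random, so that every trial carries equally little evidence. Either this
hides a regret above $\eps$, or it exhibits a cheap allowance in \eqref{eq:H}.

\begin{proof}[Proof of part (i)]
For $\alpha\le\frac14$ we have $\kl(1-\alpha,\alpha)\ge\frac13\log(1/\alpha)$. For $q'\in[\kappa,1-\kappa/2]$ and any
$q\in[0,1]$,
\begin{equation}\label{eq:klchi}
\kl(q,q')\le\frac{(q-q')^2}{q'(1-q')}\le\frac4\kappa(q-q')^2 .
\end{equation}
Put $\lambda=\kappa^2H/16$. We show that $N^\star\ge\kappa\lambda\log(1/\alpha)/384$.

\emph{Step 1: the case $\lambda<K-1$.} On each task, raise a uniformly chosen rival to $p_{(1)}+\kappa/2$.
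The regret becomes at least $\kappa/2>\eps$, and \eqref{eq:klchi} allows $\iota=4/(\kappa(K-1))$.
Lemma~\ref{lem:hide} gives $N^\star\ge\kappa(K-1)\log(1/\alpha)/12$, which suffices. From now on let
$\lambda\ge K-1$.

\emph{Step 2: the perturbation.} On each task, let $\eta$ be the least nonnegative number with
$\sum_{i\ge2}(\Delta_i+\eta)^{-2}\le\lambda$. Then $\eta\le1$, and equality holds if $\eta>0$. Put
\[
U=\min\{1,4\eps T/\kappa\}\ge u,\qquad \pi_i=\frac1{\lambda(\Delta_i+\eta)^2},\qquad
w_i=\min\{\Delta_i+\eta,U\}.
\]
Choose at most one index $i\ge2$, taking $i$ with probability $\pi_i$. Raise the $(i-1)$-th best rival to
$p_{(1)}+\kappa w_i/2$. Its rate was at least $p_{(i)}$, so it moves by at most $2(\Delta_i+\eta)$. By
\eqref{eq:klchi} we may take $\iota=16/(\kappa\lambda)$. The new loss is at least $\kappa w/2$, where $w=w_i$
for the chosen index and $w=0$ if there is none. Let $G=\E\sum_i\pi_iw_i$ be the mean of $w$.

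\emph{Step 3: $G\ge4\eps/\kappa$.} Suppose not. Then $\eta\le U$ on every task. This is clear if $U=1$. If
$U<1$, then $T$ is finite, and a task with $\eta>U$ has $\sum_i\pi_iw_i=U$. That task alone gives
$G\ge U/T=4\eps/\kappa$.

It follows that $\sum_i\pi_iw_i\ge\eta$, since $\sum_i\pi_i=1$ when $\eta>0$. Also
\[
\lambda\pi_iw_i=\frac1{\Delta_i+\eta}\min\Bigl\{1,\frac U{\Delta_i+\eta}\Bigr\}
\ge\frac{U}{(\Delta_i+\eta)(\Delta_i+U)}\ge\frac{u}{(\Delta_i+\eta)(\Delta_i+u)} .
\]
So $\E\eta\le G$ and $\E F(\eta)\le\lambda G$. The allowance $\kappa\eta/4$ is therefore admissible in
\eqref{eq:H}, and $F(\kappa\eta/4)\le(4/\kappa)F(\eta)$. Hence
$H\le4\lambda G/(\kappa\eps)<16\lambda/\kappa^2=H$, a contradiction.

\emph{Step 4: $P_{\mathrm{bad}}\ge\frac18$.} For $T=\infty$ the new regret is at least $\kappa G/2\ge2\eps$. For
$T<\infty$, let $X$ be the sum of $w$ over the tasks. Its terms are independent and lie in $[0,U]$, and
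$\E X=TG\ge U$. So $\E X^2\le(\E X)^2+U\E X\le2(\E X)^2$, and the Paley--Zygmund inequality gives
$\Pr[X>\frac12\E X]\ge\frac18$. On that event the new regret exceeds $\kappa G/4\ge\eps$.
Lemma~\ref{lem:hide} now gives
$N^\star\ge\frac{\kappa\lambda}{16}\cdot\frac18\cdot\frac13\log(1/\alpha)$.
\end{proof}

\subsection{The upper bounds}\label{app:upper}

Here $C$ denotes universal constants. The \emph{margin test} of a rival has a margin $x\in(0,1]$ and a
scale $s>0$. Put $k_0=\lceil\log_2(1/s)\rceil$ and
\[
r_k=2^{-k}\sqrt{\log\bigl(30(1+|k-k_0|)^2\bigr)},\qquad k=0,1,2,\dots
\]
Run the rival and the pick in pairs. \emph{Dismiss} the rival at the first $k$ with $S_{4^k}/4^k<x-r_k$.

\begin{lemma}[the margin test]\label{lem:test}
Let $d=p_j-p_a$. If $d\ge x$, the rival is dismissed with probability at most $0.1$. If $z=x-d>0$, the
test uses at most $Cz^{-2}\log(e+|\log(z/s)|)$ trials on average.
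\end{lemma}

\begin{proof}
If $d\ge x$, then by \eqref{eq:hoeff} the probability of dismissal is at most
$\frac1{30}\sum_{i\in\mathbb Z}(1+|i|)^{-2}<0.1$.

Let $z>0$; note that $z\le2$. The sequence $r_k$ decreases to $0$. Let $k_1$ be the first $k$ with $r_k\le z/2$.
Then $4^{k_1}z^2/4\ge\log30>3$. For $k\ge k_1$, the rival survives stage $k$ with probability at most
$\exp(-4^kz^2/4)\le\exp(-3\cdot4^{k-k_1})$. So the expected number of pairs is at most $2\cdot4^{k_1}$.
For an integer $h\ge1$ and $k=\lceil\log_2(1/z)\rceil+h$,
\[
r_k\le z\,2^{-h}\sqrt{\log\bigl(30(2+h+|\log_2(z/s)|)^2\bigr)} .
\]
This is at most $z/2$ for some $h$ with $4^h\le C\log(e+|\log(z/s)|)$, which bounds $4^{k_1}$ as claimed.
\end{proof}

\paragraph{The audit.} A \emph{margin round} draws a task and, independently, a margin $x$ uniform on
$(0,u]$. It applies the margin test to the rivals one after another, with fresh trials, and closes when all
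are dismissed. Let $m=\lceil250(u/\eps)\log(1/\alpha)\rceil$ and $\mu=m\eps/u$, so that
$250\log(1/\alpha)\le\mu\le250\log(1/\alpha)+1$. Run $m$ independent rounds, cycling through the open ones
with one trial each. Certify as soon as at most $0.8\mu$ are open.

For part (iii), every test has scale $s=x$. For part (ii) we may assume $T<\infty$, since otherwise $L=1$ and
(iii) applies. The test of rival $j$ then has scale $s=x+\delta_j$, where
\[
\delta_j=\max\{p_{(1)}-p_j,\ \ell\}
\]
is computed in advance, for each task, from the instance whose price we are bounding.

\begin{proof}[Proof of parts (ii) and (iii)]
\emph{Soundness.} This step holds for any scales. Let $R>\eps$. Then $\E\min\{\ell,u\}\ge\eps$: either no
loss exceeds $u$, or $u=\eps T$ and one task alone contributes $u/T$. If $x\le\ell$, the best rival is never
dismissed with probability at least $0.9$. So each round stays open forever with probability at least
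$0.9\eps/u$. By Chernoff's bound, the audit certifies with probability at most $e^{-\mu/180}\le\alpha$.

\emph{Clear rounds.} Now let $R\le\eps/2$. Fix an allowance with $\E\eta\le\eps$ and $\E F(\eta)\le2\eps H$,
and put $\eta'=\eta/20$. Call a round \emph{clear} if $x\ge1.2\ell+\eta'$. A round fails to be clear with
probability at most $0.65\eps/u$. On a clear round, $x-\ell\ge x/6\ge(x+\ell)/12$. So
$z=x-\ell+(p_{(1)}-p_j)$ satisfies
\[
(x+\delta_j)/12\le z\le x+\delta_j .
\]
By Lemma~\ref{lem:test}, rival $j$ costs at most $C(x+\delta_j)^{-2}$ trials on average in part (ii). In part
(iii) there is a further factor $\log(e+\log(1+\delta_j/x))$.

\emph{Integrating over the margin.} Write $\delta=\delta_j$. There are no clear rounds on a task with $\eta'>u$.
Otherwise
\[
\int_{\eta'}^u\frac{dx}{(x+\delta)^2}\le J:=\frac u{(\delta+\eta')(\delta+u)} .
\]
The further factor is below $2$ where $x\ge\delta$. The range $x<\delta$ occurs only if $\eta'<\delta$. With
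$\xi=\min\{\delta,u\}$, Jensen's inequality bounds its contribution by
\[
\frac1{\delta^2}\int_0^{\xi}\log\Bigl(e+\log\frac{2\delta}x\Bigr)dx
\le\frac{\xi}{\delta^2}\log\Bigl(e+1+\log\frac{2\delta}{\xi}\Bigr)\le CLJ,
\]
because $\delta/\xi\le1/u$ and $\xi/\delta^2\le4J$.

The rivals' gaps are $0=\Delta_1,\Delta_2,\dots,\Delta_K$ with one copy of $\ell$ removed. So the numbers
$\delta_j$, in increasing order, are at least $\Delta_2,\dots,\Delta_K$, and the sum of $J$ over the rivals is at
most $20F(\eta)$. Let $Q\le\infty$ be the number of trials a round needs to close. We have shown that
\[
\E[Q;\text{clear}]\le C_1L'H\eps/u
\]
for a universal $C_1\ge1$, where $L'=1$ in part (ii) and $L'=L$ in part (iii).

\emph{The total cost.} Let $B=\lceil20C_1L'H\rceil$ and $W=\min\{Q,B\}/B\in[0,1]$. Then
$\E W\le(0.65+0.05)\eps/u$. By Chernoff's bound, the sum of $W$ over the $m$ rounds is at most $0.8\mu$ with
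probability at least $1-e^{-\mu/210}\ge1-\alpha$. A round still open after $B$ cycles has $W=1$. So on that
event the audit certifies within $B$ cycles, having used at most $0.8\mu B\le CL'H\log(1/\alpha)$ trials.
\end{proof}

\section{Proof of Theorem~\ref{thm:sharp}: the exact constant}

\subsection{Smooth laws}\label{app:smooth}

From here on, constants may depend on $K$, $\alpha$, $\rho$ and the law of $p$. Put $\Lambda=\log(1/\eps)$ and
$\theta=\sqrt\eps\,\Lambda$. The density is bounded, so
\begin{equation}\label{eq:ties}
\Pr[\Delta_2\le x]\le Cx,\qquad \Pr[\Delta_3\le x]\le Cx^2 .
\end{equation}
For $K=2$, terms involving $\Delta_3$ are absent. Let $\nu(g)=\E[v;\Delta_2\le g]$. Integration by parts and
\eqref{eq:Gamma} give
\begin{equation}\label{eq:log}
\E\Bigl[\frac v{\Delta_2};\Delta_2\ge\sqrt\eps\Bigr]
=O(1)+\int_{\sqrt\eps}^1\frac{\nu(g)}{g^2}\,dg=\Bigl(\frac\Gamma2+o(1)\Bigr)\Lambda .
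\end{equation}
Let $\tau_j$ belong to the duel against rival $j$ on a random task. The difference between any two fixed
coordinates of $p$ has a bounded density. Summing Proposition~\ref{prop:duel}(iii) over all pairs of
policies gives, for every evaluator,
\begin{equation}\label{eq:tail}
\E\sum_{j\ne a}\mathbf 1[k\le\tau_j<\infty]\le C\int_0^\infty xe^{-kx^2}dx\le\frac Ck .
\end{equation}

\paragraph{Gaussian errors are local.} Let $y=p+\sigma Z$, with $Z$ standard normal and independent of $p$.
By \eqref{eq:Gamma}, $\Pr[g/2<\Delta_2\le g]\ge cg$ for all $g$ up to some $g_0$. Take
$g=\min\{\sigma,g_0\}$. On this event the runner-up outscores the best policy with probability bounded below,
and then $\ell\ge g/2$. So $R\ge c\min\{\sigma,g_0\}^2$, and $R\le\eps$ forces $\sigma=O(\sqrt\eps)$. Since
$\ell\le2\sigma\max_j|Z_j|$, we get $\Pr[\ell>\theta]\le2Ke^{-c\Lambda^2}=o(\eps)$.

\subsection{The lower bound}

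\begin{proof}[Proof of part (i)]
Fix $\gamma>0$ and put $\iota=(1+\gamma)(\eps-R)/(\Gamma\Lambda)$. Write $g=\Delta_2$. On each task with
$\ell=0$ and $g\ge\sqrt\eps$, exchange the two best rates with probability $\pi=2\iota(v-g)_+/g^2$. This is at
most $\iota/(2\eps)$, which is below one for small $\eps$.

We have $\kl(q,q')=\int_{q'}^{q}\frac{q-x}{x(1-x)}dx$, and $x(1-x)\ge v-g$ between the two rates. So, when
$\pi>0$, the relative entropy between them is at most $g^2/(2(v-g))$ in either direction. Hence
Lemma~\ref{lem:hide} applies with this $\iota$.

An exchange adds a loss of $g$. If $\ell>0$ and $g\ge\sqrt\eps$, then $\ell\ge g$ and $v/g\le\ell/\eps$. So by
\eqref{eq:log} the regret rises by at least
\[
2\iota\Bigl(\E\bigl[v/g;\,g\ge\sqrt\eps\bigr]-1-R/\eps\Bigr)=(1+\gamma+o(1))(\eps-R).
\]
For small $\eps$ the new regret exceeds $\eps$. The lemma gives
$N\ge\kl(1-o(1),\alpha)/\iota=(1-o(1))N_\eps/(1+\gamma)$, and $\gamma$ was arbitrary.
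\end{proof}

\subsection{The split-duel audit}

For small $\eps$, put
\[
M=\lceil\log\Lambda\rceil,\qquad n=\lceil M/\eps\rceil,\qquad b=\lceil\eps^{-1/2}\Lambda^{-5}\rceil .
\]
A round draws a task and plays $M$ \emph{copies} of the duel against each rival. The copies share their trials
until the lead first reaches $b$, and continue independently from there. Each copy, taken alone, is an ordinary
duel. It is cut off after $n$ pairs. Let $W_j$ be the share of rival $j$'s copies with $\tau\ge n$, and let
$W=\max_jW_j$. Run rounds one after another, with scores $W^{(1)},W^{(2)},\dots$, and certify at the first $m$ with
\[
\prod_{t=1}^m\frac{1-W^{(t)}}{1-\eps}\ge\frac1\alpha .
\]

\begin{proof}[Proof of parts (ii) and (iii)]
Write $d_j=p_j-p_a\le\ell$. Sums over $j$ run over the rivals.

\emph{Step 1: soundness.} Proposition~\ref{prop:duel}(i) gives $\E W\ge R$ on every instance. If $R>\eps$, the
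product is a nonnegative supermartingale starting at $1$. By Ville's inequality it reaches $1/\alpha$ with
probability at most $\alpha$.

\emph{Step 2: $\E W\le R+o(\eps)$.} Split $W_j=V_j+V_j'$, where $V_j$ is the share of copies that would never
end. By \eqref{eq:tail}, $\E\sum_jV'_j\le C/n=o(\eps)$. Two rivals can beat the pick only if $\Delta_3\le\ell$.
So locality and \eqref{eq:ties} give
\[
\E\sum_jV_j=\E\sum_j(d_j)_+\le R+K\,\E[\ell;\ell>\theta]+K\theta\Pr[\Delta_3\le\theta]=R+o(\eps).
\]

\emph{Step 3: $\E W^2=o(\eps)$.} Since $W^2\le\sum_j(V_j^2+2V_j')$, it suffices to bound $\E\sum_jV_j^2$. Fix a
task and a rival with $d_j>0$; for other rivals $V_j=0$ almost surely. By the gambler's ruin formula, a walk at
$b$ never returns to $0$ with probability
\[
s_j=1-\Bigl(\frac{p_a(1-p_j)}{p_j(1-p_a)}\Bigr)^{b}\le\frac{b\,d_j}{p_j(1-p_a)}\le\frac{b\,d_j}{p_j(1-p_j)} .
\]
Two given copies both last forever with probability $d_js_j$. So the conditional mean of $V_j^2$ is at most
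$d_j/M+d_js_j$. The first terms average to at most $KR/M=o(\eps)$. For the second terms there are three cases.
\begin{itemize}[leftmargin=*,itemsep=1pt,topsep=2pt]
\item Rivals with $d_j>\theta$ contribute $o(\eps)$, by locality.
\item A rival with $0<d_j\le\theta$ and $p_j(1-p_j)<\Lambda^{-3}$ exists with probability
$O(\theta\Lambda^{-3})$, as the density is bounded. These contribute $O(\theta^2\Lambda^{-3})=O(\eps/\Lambda)$.
\item The remaining rivals have $s_j\le b\theta\Lambda^3=O(1/\Lambda)$, and contribute $O(R/\Lambda)$.
\end{itemize}

\emph{Step 4: the number of rounds.} Fix $\gamma>0$ and let
$m=\lceil(1+\gamma)\log(1/\alpha)/(\eps-R)\rceil=O(1/\eps)$. By Steps 2 and 3 and the inequalities of Markov and
Chebyshev, with probability tending to one,
\[
\sum_{t\le m}(W^{(t)})^2=o(1),\qquad \sum_{t\le m}W^{(t)}\le mR+o(1).
\]
Then every $W^{(t)}$ is at most $\frac12$, where $\log(1-w)\ge-w-w^2$. The logarithm of the product is thus at least
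$m(\eps-R)-o(1)>\log(1/\alpha)$. So the audit certifies within $m$ rounds.

\emph{Step 5: the cost of the first copies.} The first copies of all rivals together use at most
$K+2\sum_j\min\{\tau_j,n\}$ trials. In $\E\sum_j\min\{\tau_j,n\}$, endless duels contribute at most $nKR=O(M)$.
On any task, $\E[\min\{\tau_j,n\};\tau_j<\infty]\le2\sqrt n$, by Proposition~\ref{prop:duel}(iii). The tasks
with $\ell>0$ or $\Delta_2<\sqrt\eps$ have probability at most $C\sqrt\eps+R/\sqrt\eps=O(\sqrt\eps)$, so their
finite duels contribute $O(\sqrt M)$. On the other tasks the pick is best. There
Proposition~\ref{prop:duel}(ii) bounds the runner-up's term by $v/\Delta_2$ and every other term by $1/\Delta_3$.
As $\E[1/\Delta_3]<\infty$ by \eqref{eq:ties}, Eq.~\eqref{eq:log} shows that the first copies use at most
$(\Gamma+o(1))\Lambda$ trials on average.

\emph{Step 6: the cost of the other copies.} A further copy needs a $(k+1)$-th pair of its own only if $k<n$,
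$\tau\ge k$, and the lead has reached $b$ within $k$ pairs. Let $n_0=\lfloor b^2/\Lambda^2\rfloor$. We count these
$k$, for one further copy of each rival, in three groups.
\begin{itemize}[leftmargin=*,itemsep=1pt,topsep=2pt]
\item By \eqref{eq:tail}, the values $k>n_0$ contribute at most $nKR+C\log(n/n_0)=O(M)$ on average.
\item A rival with $d_j>\theta$ contributes at most $nd_j+1/d_j\le(n+\theta^{-2})\ell$, by
Proposition~\ref{prop:duel}(i) and (ii). This averages to $O(M)$.
\item Let $d_j\le\theta$ and $k\le n_0$. For small $\eps$ we have $n_0\theta\le b/2$. By \eqref{eq:hoeff}, the lead
reaches $b$ within $n_0$ pairs with probability at most $e^{-\Lambda^2/4}$. The contribution is at most
$Kn_0e^{-\Lambda^2/4}=o(1)$.
\end{itemize}
All further copies together therefore cost $O(M^2)=o(\Lambda)$ trials on average.

\emph{Step 7: the total.} The costs of the rounds are independent. Each has mean at most $(\Gamma+o(1))\Lambda$
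and is at most $2KMn=O(M^2/\eps)$. The variance of their sum over $m$ rounds is thus
$O(M^2\Lambda/\eps^2)=o(N_\eps^2)$. By Chebyshev's inequality, the sum is at most $(1+\gamma+o(1))N_\eps$ with
probability tending to one. The audit does not depend on $\gamma$, so this proves (ii).

\emph{Part (iii).} The duel audit has $m=(1+o(1))\log(1/\alpha)/\eps$ rounds. By \eqref{eq:tail}, some duel has
$\tau\ge n$ with probability at most $m(KR+C/n)=o(1)$. Otherwise all rounds close, at the cost of the first
copies above. Steps 5 and 7 bound that cost by $(1+o(1))N_\eps$.
\end{proof}

\section{Proof of Theorem~\ref{thm:tables}: fixed tables}

The audit certifies the perfect evaluator with probability at least $\frac12$, and any instance with $R>\eps$
with probability at most $\frac14$. So the two laws of its data are at total variation distance at least
$\frac14$. We apply this to three alternatives. Let $P_q$ be the law of $n$ trials at rate $q$. Factoring over
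the trials gives
\begin{equation}\label{eq:gram}
\sum_x\frac{P_{q+s}(x)P_{q+s'}(x)}{P_q(x)}=\Bigl(1+\frac{ss'}{q(1-q)}\Bigr)^n .
\end{equation}

\begin{proof}
\emph{Width.} On each task, with probability $2\eps$, set the pick's rate to $0$ and its rivals' rates to $1$.
The regret is $2\eps$, and the law of the data moves by at most $2\eps m$. Hence $m\ge1/(8\eps)$.

\emph{Part (i).} Let $h=\sqrt{8\eps/\Gamma}$ and $A=\{\Delta_2\le h,\ \kappa\le p_{(1)}\le1-\kappa\}$. For a small
fixed $\kappa$ and small $\eps$,
\[
Ch\ge\Pr[A]\ge\nu(h)-\kappa\Pr[\Delta_2\le h]\ge\Gamma h/2 .
\]
On tasks in $A$, keep the scores and move the runner-up's rate $q$ by $\pm2h$, with a fair random sign. The
regret becomes at least $\Pr[A]\,h/2\ge2\eps$. Put $z=4h^2/(q(1-q))=O(h^2)$. By \eqref{eq:gram} and Jensen's
inequality, the relative entropy of $\frac12(P_{q+2h}+P_{q-2h})$ with respect to $P_q$ is at most
\[
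\log\frac{(1+z)^n+(1-z)^n}2\le\log\cosh(nz)\le\frac{n^2z^2}2 .
\]
The relative entropy of all the data is therefore at most $Cmn^2h^5$. By Pinsker's inequality it is at least
$\frac18$. So $mn^2\ge c\eps^{-5/2}$, and $(mn)^2=m\cdot mn^2\ge c\eps^{-7/2}$.

\emph{Part (ii).} An ordinal audit depends on the instance only through the joint law of the rates and the
order of the scores. Since $\Gamma>0$, after relabelling, the density is positive at a point with
$1>p_1=p_2>p_3>\dots>p_K>0$. Write $g=p_1-p_2$. By continuity there are a box $\mathcal B$ for
$(p_1,p_3,\dots,p_K)$ and numbers $f_0,g_0>0$ such that the density is at least $f_0$ on
$\mathcal B\times\{|g|\le g_0\}$. We may also assume that, on this set, $\min\{p_1,p_2\}>p_3>\dots>p_K$ and $p_2$ is
bounded away from $0$ and $1$.

Fix $k\ge2$ and let $h\le g_0/k$. Consider the part of the joint law on which the scores rank the policies
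$1,2,\dots,K$. Add to its density the amounts
\[
f_02^{-k}(-1)^i\binom ki\quad\text{on}\quad \mathcal B\times\{(i-1)h<g\le ih\},\qquad i=0,\dots,k .
\]
The added mass is zero. For $i\ge1$ this part already had density at least $f_0$, and for $i=0$ the amount is
positive. So the result is a probability law. Its pick is wrong on the strip $i=0$, and its regret is
$f_02^{-k}|\mathcal B|h^2/2$. This equals $2\eps$ for some $h=C_k\sqrt\eps$.

The change in the law of one task's data is an integral, over that strip, of a $k$-th finite difference of
$q\mapsto P_q$ with step $h$, times the laws of the other cells. Its $\ell_1$ norm is at most
$Ch^k\sup_q\lVert\partial_q^kP_q\rVert_1$, the supremum running over the values of $p_2$ above. Differentiate
\eqref{eq:gram} $k$ times in each of $s$ and $s'$ at zero. With the Cauchy--Schwarz inequality, this gives
\[
\lVert\partial_q^kP_q\rVert_1^2\le\sum_x\frac{(\partial_q^kP_q(x))^2}{P_q(x)}
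=\frac{(k!)^2\binom nk}{(q(1-q))^k}\le C_kn^k .
\]
Summing over the $m$ tasks, $\frac14\le C_km(n\eps)^{k/2}$. Hence
$mn\ge c_k\eps^{-1}m^{1-2/k}\ge c'_k\eps^{-2+2/k}$. As $k$ was arbitrary, $mn\ge\eps^{-2+o(1)}$.

\emph{Attainment.} Let $\hat\ell\in[0,1]$ be the pick's loss on a task, computed from the observed rates. By
convexity, $\E\hat\ell\ge R$ on every instance. For the perfect evaluator, \eqref{eq:ballot} and \eqref{eq:tail}
give $\E\hat\ell\le C/n$. Take $n=\lceil2C/\eps\rceil$, and certify if the average of $\hat\ell$ is at most
$3\eps/4$. This audit is ordinal. By Chernoff's bound, $m=O(\eps^{-1}\log(1/\alpha))$ tasks make it sound and make
it certify the perfect evaluator with probability at least $1-\alpha$. So $mn=O(\eps^{-2})$ at fixed $\alpha$.
\end{proof}

\end{document}
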